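# The Prediction Risk of Ridge Regression with Proportionally Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limiting prediction risk of ridge regression when the covariates are $p$ lags of a fixed number of time series, $p/n\to\gamma\in(0,\infty)$, and the penalty is a positive multiple of the sample size $n$. Risk is evaluated at an independent draw. The series and the regression error may be any mean-zero stationary function of an i.i.d. sequence that has a bounded spectral density and does not change with $n$. This allows conditional heteroskedasticity, autocorrelation, feedback and misspecification, and requires only two moments. The limit depends on this process only through its spectral density. For a univariate autoregression it is an extension of the Kolmogorov–Szegő formula, and it differs from the Marchenko–Pastur formula even for Gaussian white noise. Given a consistent estimator of the spectral density, the limit yields a penalty that is asymptotically optimal over any compact set of positive values. We also show that, at large penalties, leave-one-out cross-validation is an inconsistent estimator of the risk of an autoregression fitted to i.i.d. Gaussian data.

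## 1. Introduction

Suppose that $n$ consecutive observations of an outcome $y_t$ satisfy

$$
y_t=x_t^\top\beta_n+\epsilon_t,\qquad x_t=(w_{t-1}^\top,\dots,w_{t-p}^\top)^\top\in\mathbb R^k,\qquad k=dp, \tag{1}
$$

where $w_t\in\mathbb R^d$ is a stationary time series. Autoregressions, equations of vector autoregressions, distributed lag models and direct multi-step forecasts all take this form. We study the ridge estimator with reference vector $\beta_0$ and regularization parameter $n\lambda>0$:

$$
\widehat\beta_\lambda=\Big(\sum_{t=1}^n x_tx_t^\top+n\lambda\mathbb I_k\Big)^{-1}\Big(\sum_{t=1}^n x_ty_t+n\lambda\beta_0\Big). \tag{2}
$$

For fixed $k$, Montiel Olea, Strong, Velez, Xu and Yu (2026) approximate the risk of (2) under general heteroskedasticity and autocorrelation. Their approximation depends on $\Sigma=\mathbb E[x_tx_t^\top]$ and on the long-run variance $\Omega$ of $x_t\epsilon_t$. They leave the high-dimensional case open, noting that $\Omega$ is hard to estimate there. They also note that the guarantees of cross-validation are unclear for heteroskedastic and autocorrelated data. We take up these questions for the design (1), with $d$ fixed and $p/n\to\gamma\in(0,\infty)$.

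Our first result (Theorem 1) gives the limit of the prediction loss at an independent draw. We assume that $(\epsilon_t,w_t)$ is a mean-zero function of an i.i.d. sequence, has a bounded spectral density, and does not change with $n$. The difference $\beta_n-\beta_0$ is either zero or an independent Gaussian vector with i.i.d. entries of order $n^{-1/2}$. We need no mixing rate, no fourth moment and no orthogonality between $x_t$ and $\epsilon_t$.

The leading case is a scalar series with spectral density $f$, regressed on its own $p$ lags with $\beta_0=0$. Write $\langle\cdot\rangle$ for the average over frequencies. The prediction risk converges to

$$
\exp\langle\log f_\lambda\rangle\cdot\Big\langle \frac{f\,\{1+\psi_\gamma'(\lambda/f)\}}{f_\lambda}\Big\rangle,
\qquad f_\lambda=f\,\psi_\gamma(\lambda/f)+\lambda . \tag{3}
$$

The function $\psi_\gamma$ is the same for every process. It is a transform of a probability measure whose moments are explicit sums of polytope volumes.

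Our second result (Theorem 2) turns the limit into a rule for choosing $\lambda$ from a compact subset of $(0,\infty)$. The rule needs a consistent estimator of a $(d+1)\times(d+1)$ spectral density. It does not need the $k\times k$ matrix $\Omega$.

Our third result (Theorem 3) concerns a single serially uncorrelated regressor series and errors orthogonal to its past. If the errors are also uncorrelated with its current and future values, the optimal penalty is the noise-to-signal ratio suggested by the fixed-$k$ theory, for every $\gamma$. With feedback this fails, except on a discrete set of signal strengths.

Finally, we give three Gaussian designs with $\Sigma=\Omega=\mathbb I_k$ and three different limiting risk curves. In one of them, an autoregression fitted to white noise, leave-one-out cross-validation is inconsistent for the risk at all large penalties.

**Related Literature:** The classical theory of long autoregressions (Berk, 1974; Shibata, 1980; Lewis and Reinsel, 1985; Ing and Wei, 2003) requires $p/n\to0$. Broersen (2000) treats non-negligible $p/n$ with approximations calibrated by simulation.

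Exact risk formulas for ridge regression with $k$ proportional to $n$ are due to Dobriban and Wager (2018) and Hastie, Montanari, Rosset and Tibshirani (2022) for independent observations. Atanasov, Zavatone-Veth and Pehlevan (2024), Moniri and Hassani (2024) and Lahiry and Tieplova (2026) allow temporally dependent covariates. To our knowledge, none of these results covers (1). Its design matrix has only $d(n+p-1)$ distinct entries, and rows at a distance proportional to $n$ share entries. Mikusheva and Sølvsten (2025) show that feedback matters for least squares with many regressors.

The closest mathematical work concerns the eigenvalues of patterned random matrices. Polytope volumes were introduced for Toeplitz and Hankel matrices by Bryc, Dembo and Jiang (2006); see also Hammond and Miller (2005). Bose, Gangopadhyay and Sen (2010) treat rectangular matrices, and Basak, Bose and Sen (2014) treat sample autocovariance matrices. Sen and Virág (2013) exploit the frequency localization of random Toeplitz matrices. Our Lemma 1 uses the counting method of this literature, and the measure $\mu_\gamma$ below is a limiting eigenvalue distribution of the kind found there.

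Eigenvalue limits describe normalized traces. With feedback, the risk depends on a single corner of an inverse matrix, because the outcome is correlated with the design. Lemmas 2 and 3, which identify that corner, are the main new step. Recovering the risk by differentiating in the penalty is a standard device, used for example by Hastie et al. (2022).

**Outline:** Section 2 states the assumptions. Section 3 contains the main results, Section 4 the examples, and Section 5 concluding remarks. Proofs are in the appendices.

## 2. Notation and Framework

For a matrix function $G$ on $[-\pi,\pi]$, let

$$
\langle G\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}G(\omega)\,d\omega,\qquad G[h]=\langle e^{-\mathrm ih\omega}G\rangle .
$$

Let $T(G)$ be the block Toeplitz matrix with $(i,j)$ block $G[i-j]$, and let $T_I(G)$ be its restriction to an index set $I$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $*$ for the conjugate transpose.

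Put $\xi_t=(\epsilon_t,w_t^\top)^\top$, with coordinates numbered $0,\dots,d$.

**Assumption 1** (Data generating process).

1. $\xi_t$ is a fixed measurable function of $(\eta_{t-j})_{j\in\mathbb Z}$, where the $\eta_t$ are i.i.d. Its law does not depend on $n$.
2. $\mathbb E\xi_0=0$ and $\mathbb E|\xi_0|^2<\infty$.
3. The spectral density $F$, defined by $F[h]=\mathbb E[\xi_0\xi_h^\top]$, satisfies $\operatorname{tr}F(\omega)\le M$ for some $M<\infty$.

Stationary ARMA models driven by finite-variance GARCH innovations are one example. We denote by $f$ the lower $d\times d$ block of $F$, so that $\Sigma=T_{\{1,\dots,p\}}(f)$.

**Assumption 2** (Asymptotic sequence). $p/n\to\gamma\in(0,\infty)$ and $\beta_n=\beta_0+b/\sqrt n$, where $b\sim\mathcal N_k(0,C^2\mathbb I_k)$ is independent of $(\xi_t)$ and $C\ge0$ is fixed.

The case $C>0$ is the local prior used in the average-risk criterion of Montiel Olea et al. (2026). The case $C=0$ does not mean that there is no signal, because $\epsilon_t$ may be correlated with $x_t$. Taking $C=0$, $\beta_0=0$ and $\epsilon_t=y_t$ covers the regression of any outcome on lags of $w_t$, provided that $(y_t,w_t)$ satisfies Assumption 1. Autoregressions are covered in this way.

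Let $(x,\epsilon)$ be a copy of $(x_t,\epsilon_t)$ that is independent of the data and of $b$, and put $y=x^\top\beta_n+\epsilon$. The *prediction loss* is

$$
L_n(\lambda)=\mathbb E\big[(y-x^\top\widehat\beta_\lambda)^2\,\big|\,(\xi_t),b\big].
$$

Its expectation is the *prediction risk*.

## 3. Main Results

### 3.1 An Effective Spectral Density

We first define the objects that appear in the limit. In this subsection, $F$ and $G$ are constant positive semidefinite Hermitian matrices of order $d+1$.

Let $\tau$ be a permutation of $\{0,\dots,m\}$. Given $j_0\in\mathbb R$ and $u\in\mathbb R^{m+1}$, define a closed walk that alternates between lags $j_r$ and dates $t_r$:

$$
t_r=j_r+u_r,\qquad j_{r+1}=t_r-u_{\tau(r)},\qquad r=0,\dots,m. \tag{4}
$$

With $j_0=0$, let

$$
v_\tau=\operatorname{Leb}\{u:\ t_0,\dots,t_m\in[0,1],\ \ j_1,\dots,j_m\in(0,\gamma]\}.
$$

Define the matrices $N_\tau(F,G)$ and $\nu^{(m)}(F,G)$ by

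$$
N_\tau(F,G)_{a_0a'}=\sum_{a_1,\dots,a_m}\Big\{\prod_{r=0}^{m-1}(FG)_{a_{\tau(r)}a_{r+1}}\Big\}F_{a_{\tau(m)}a'},
\qquad
\nu^{(m)}(F,G)=\sum_\tau v_\tau N_\tau(F,G). \tag{5}
$$

**Proposition 1** (Existence and regularity).

1. There is a unique measure $\nu_{F,G}$ on $[0,\infty)$, with positive semidefinite matrix values, whose moments are $\nu^{(m)}(F,G)$. It has total mass $F$ and is weakly continuous in $(F,G,\gamma)$.

2. Suppose $\operatorname{tr}F\le M$, and let $f$ be the lower block of $F$. Let $\mathcal U=\{(\lambda,s)\in\mathbb C^2:2M|s|<\operatorname{Re}\lambda\}$. For real $(\lambda,s)\in\mathcal U$, put $G=\operatorname{diag}(0,(\lambda\mathbb I_d+sf)^{-1})$ and
$$
\Phi_{\lambda,s}(F)=\int\frac{\nu_{F,G}(dx)}{1+x},\qquad
H_{\lambda,s}(F)=\int\log(1+x)\,\big(\nu_{\operatorname{diag}(1,f),G}\big)_{00}(dx).
$$
Both functions extend analytically to $\mathcal U$, with $\|\Phi\|\le2M$ and $|H|\le2\gamma M/\operatorname{Re}\lambda$. They and their derivatives in $(\lambda,s)$ are jointly continuous in $(F,\lambda,s,\gamma)$.

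*Proof.* See Appendix A.2. ∎

Now let $F$ be the spectral density again. At each frequency, set

$$
\Phi_\lambda=\Phi_{\lambda,0}(F),\qquad
\dot\Phi_\lambda=\partial_s\Phi_{\lambda,s}(F)\big|_{s=0},\qquad
D_\lambda=\gamma\operatorname{tr}f-\lambda^2\partial_\lambda\partial_sH_{\lambda,s}(F)\big|_{s=0}.
$$

We call $\Phi_\lambda$ the *effective spectral density*. It satisfies $0\preceq\Phi_\lambda\preceq F$. It measures the cost that remains in the ridge objective after the distant lags have been used to fit noise.

### 3.2 The Limiting Prediction Risk

For a square-summable sequence $\theta=(\theta_j)_{j\ge1}$ in $\mathbb R^d$, write $\theta(\omega)=\sum_j\theta_je^{\mathrm ij\omega}$ and $a_\theta=(1,-\theta(\omega)^\top)^\top$. The variance of $\epsilon_t-\sum_j\theta_j^\top w_{t-j}$ is $\langle a_\theta^*Fa_\theta\rangle$. Let

$$
\theta_\lambda=\arg\min_\theta\ \langle a_\theta^*\Phi_\lambda a_\theta\rangle+\lambda|\theta|^2,\qquad a_\lambda=a_{\theta_\lambda}. \tag{6}
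$$

This is a population ridge regression on the infinite past, with $\Phi_\lambda$ in place of $F$. Define

$$
R(\lambda;F,\gamma,C)=\langle a_\lambda^*Fa_\lambda\rangle+\langle a_\lambda^*\dot\Phi_\lambda a_\lambda\rangle+C^2\langle D_\lambda\rangle . \tag{7}
$$

**Theorem 1** (Prediction risk with proportionally many lags). Suppose that Assumptions 1 and 2 hold. Then, for every compact $\mathcal L\subset(0,\infty)$,

$$
\mathbb E\sup_{\lambda\in\mathcal L}\big|L_n(\lambda)-R(\lambda;F,\gamma,C)\big|\to0 .
$$

Moreover, for fixed $\lambda>0$ and $j\ge1$, the lag-$j$ block of $\widehat\beta_\lambda-\beta_n$ converges in probability to $\theta_{\lambda,j}$.

*Proof.* See Appendix A.5. ∎

The first term of (7) is the mean squared error of the limiting coefficients. The second is estimation noise, which vanishes in each fixed coefficient but accumulates over $p$ lags. The third is the cost of shrinking the dense signal $b/\sqrt n$. Conditional heteroskedasticity has no effect on the limit once $F$ is given.

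When $d=1$, everything reduces to two scalar functions. Let $\nu_\gamma$ and $\mu_\gamma$ be the probability measures with moments

$$
\int x^m\,d\nu_\gamma=\sum_\tau v_\tau,\qquad \int x^m\,d\mu_\gamma=\sum_{\tau:\,\tau(m)=0}v_\tau .
$$

They are the two diagonal entries of $\nu_{\mathbb I_2,\operatorname{diag}(0,1)}$. Put

$$
\psi_\gamma(z)=\int\frac z{z+x}\,\nu_\gamma(dx),\qquad \rho_\gamma(z)=\int\frac z{z+x}\,\mu_\gamma(dx).
$$

**Corollary 1** (One regressor series). Suppose that Assumptions 1 and 2 hold with $d=1$. Put $z=\lambda/f$, $B=F_{10}/f$ and $f_\perp=F_{00}-f|B|^2$. Then $\theta_\lambda$ minimizes $\langle f\psi_\gamma(z)|B-\theta(\omega)|^2\rangle+\lambda|\theta|^2$, and

$$
R=\Big\langle\{1+\psi_\gamma'(z)\}f|B-\theta_\lambda(\omega)|^2+\{1+\rho_\gamma'(z)\}f_\perp+C^2f\{\gamma-1+\rho_\gamma(z)-z\rho_\gamma'(z)\}\Big\rangle . \tag{8}
$$

Where $f=0$, we set $B=0$ and take limits as $z\to\infty$. If $y_t=\epsilon_t=w_t$, $\beta_0=0$ and $C=0$, then $R$ equals (3).

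*Proof.* See Appendix A.6. ∎

The residual thus splits into two parts. The part uncorrelated with $w$ at all leads and lags is inflated by $1+\rho_\gamma'$. The part spanned by leads and lags of $w$ is inflated by $1+\psi_\gamma'$. Section 4 shows that these factors differ.

Both functions can be tabulated once for each $\gamma$. By Lemma 3, $\psi_\gamma(\lambda)$ is the limit of the minimized ridge objective, divided by $n$, when standard Gaussian white noise is regressed on its own lags. Replacing the outcome by an independent copy gives $\rho_\gamma(\lambda)$.

### 3.3 Selection of $\lambda$

#### 3.3.1 Minimizing the estimated risk

Let $\widehat F$ be an estimator that is itself the spectral density of a real process. As in Montiel Olea et al. (2026), we take $C$ as given.

**Theorem 2** (Asymptotically optimal penalty). Suppose that Assumptions 1 and 2 hold, that $\sup_\omega\operatorname{tr}\widehat F=O_p(1)$, and that $\langle\|\widehat F-F\|\rangle\overset p\to0$. Let $\widehat\lambda$ minimize $R(\lambda;\widehat F,p/n,C)$ over a compact set $\mathcal L\subset(0,\infty)$. Then

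$$
L_n(\widehat\lambda)-\min_{\lambda\in\mathcal L}L_n(\lambda)\overset p\to0 .
$$

*Proof.* See Appendix A.7. ∎

When $C=0$, the process $\xi_t$ is observed. If its autocovariances and fourth-order cumulants are absolutely summable, the conditions hold for the Bartlett estimator with any diverging bandwidth of order $o(\sqrt n)$.

#### 3.3.2 Isotropic features

Let $d=1$ and let $w_t$ be serially uncorrelated with variance $\sigma_w^2>0$, so that $\Sigma=\sigma_w^2\mathbb I_k$. Let $\sigma_\epsilon^2=\mathbb E\epsilon_t^2>0$. We measure feedback by

$$
\phi=\sum_{j\ge0}\operatorname{Corr}(\epsilon_t,w_{t+j})^2\in[0,1].
$$

**Theorem 3** (Optimal penalty with isotropic features). In this setting, suppose that Assumptions 1 and 2 hold, that $C>0$, and that $\mathbb E[w_{t-j}\epsilon_t]=0$ for all $j\ge1$. With $z=\lambda/\sigma_w^2$,

$$
R-\sigma_\epsilon^2=\sigma_\epsilon^2\{\phi\psi_\gamma'(z)+(1-\phi)\rho_\gamma'(z)\}+C^2\sigma_w^2\{\gamma-1+\rho_\gamma(z)-z\rho_\gamma'(z)\}. \tag{9}
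$$

1. If $\phi=0$, the unique minimizer of $R$ is $\lambda^*=\sigma_\epsilon^2/C^2$, for every $\gamma$.
2. If $\phi>0$, the values of $C$ for which $\sigma_\epsilon^2/C^2$ minimizes $R$ form a discrete, possibly empty, subset of $(0,\infty)$.

*Proof.* See Appendix A.8. ∎

On our scale, the average-risk rule of Montiel Olea et al. (2026, Theorem 3) is $\lambda=\operatorname{tr}(\Omega)/(\sigma_w^2kC^2)$. It converges to $\lambda^*$ whenever $\operatorname{tr}(\Omega)/k\to\sigma_w^2\sigma_\epsilon^2$, for instance when $\epsilon$ and $w$ are independent. Without feedback, their rule is then asymptotically optimal with proportionally many lags, whatever the autocorrelation of the errors.

## 4. Examples

We compare three designs analytically. In each, $d=1$, $\beta_n=\beta_0=0$ and $\Sigma=\Omega=\mathbb I_k$. Any approximation based on $(b,\Sigma,\Omega)$ therefore assigns them the same risk.

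- **DGP-1** (autoregression): $w_t$ is i.i.d. standard normal and $\epsilon_t=w_t$.
- **DGP-2** (distributed lag): $w_t$ and $\epsilon_t$ are independent i.i.d. standard normal sequences.
- **DGP-3** (independent rows): in place of (1)'s lag structure, $(x_t,\epsilon_t)$ is i.i.d. $\mathcal N_{k+1}(0,\mathbb I_{k+1})$.

By Corollary 1, the excess risks of DGP-1 and DGP-2 converge to $\psi_\gamma'(\lambda)$ and $\rho_\gamma'(\lambda)$. For DGP-3 the known limit is $\rho_{\rm MP}'(\lambda)=\int x(\lambda+x)^{-2}\mu_{\rm MP}(dx)$. Here $\mu_{\rm MP}$ is the Marchenko–Pastur law with first moments $\gamma$, $\gamma+\gamma^2$ and $\gamma+3\gamma^2+\gamma^3$ (see Hastie et al., 2022).

Define the positive constants

$$
\kappa=\int_0^1\min(t,\gamma)^2\,dt,\qquad \chi=\int_{[0,\gamma]^3}\big(1-\max_ij_i+\min_ij_i\big)_+\,dj .
$$

**Proposition 2** (Three different risks). As $\lambda\to\infty$, each of the three limits equals $\gamma\lambda^{-2}+O(\lambda^{-3})$, and

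$$
\psi_\gamma'(\lambda)-\rho_\gamma'(\lambda)=-2\kappa\lambda^{-3}+O(\lambda^{-4}),\qquad
\rho_\gamma'(\lambda)-\rho_{\rm MP}'(\lambda)=3\chi\lambda^{-4}+O(\lambda^{-5}).
$$

*Proof.* See Appendix B.1. ∎

Ordinary cross-validation is known to be valid for autoregressions of fixed order with martingale difference errors (Burman and Nolan, 1992; Bergmeir, Hyndman and Koo, 2018). Let $\mathrm{CV}_n(\lambda)$ be the mean squared leave-one-out prediction error of (2).

**Proposition 3** (Inconsistency of leave-one-out cross-validation). Under DGP-1, there is a deterministic function $\underline R$ such that $\mathrm{CV}_n(\lambda)\ge\underline R(\lambda)-o_p(1)$ for every $\lambda>0$, and

$$
\underline R(\lambda)=1+(\gamma+3\kappa)\lambda^{-2}+O(\lambda^{-3})\quad\text{as }\lambda\to\infty .
$$

Hence, for every sufficiently large fixed $\lambda$, we have $\mathrm{CV}_n(\lambda)\ge L_n(\lambda)+2\kappa\lambda^{-2}$ with probability tending to one.

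*Proof.* See Appendix B.2. ∎

Deleting row $t$ does not remove $y_t$ from the sample, since it remains a regressor in up to $p$ later rows. For $\gamma\le1$, the leading term of the excess risk is overstated by a factor of at least $1+3\gamma-2\gamma^2$. This factor equals two at $p=n/2$.

## 5. Conclusion

Under Assumptions 1 and 2, the limiting risk of ridge regression on proportionally many lags is determined by a population regression with an effective spectral density. The formula accommodates heteroskedasticity, autocorrelation and feedback, and it can be used to choose the penalty without estimating $\Omega$.

We have not treated $\lambda=0$, forecasts made at the end of the estimation sample, or the limiting distribution of individual coefficients. We also hold the law of $w_t$ fixed, which excludes autoregressions whose true coefficients change with $n$.

## Appendix A. Proofs of Main Results

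We write $\|\cdot\|_q$ for the Schatten norms, so that $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm. When a bounded interval $I\subset\mathbb R$ is used as an index set, it stands for $nI\cap\mathbb Z$, and $|I|$ is the size of that set. Let $Z_j$ be the $n\times(d+1)$ matrix with rows $n^{-1/2}\xi_{t-j}^\top$, $t=1,\dots,n$. Let $Z_I=(Z_j)_{j\in I}$, and let $X_I$ consist of the $w$-columns of $Z_I$.

The plan is as follows. We attach a short window of lags to the design and minimize over the coefficients of all the other lags. Lemma 2 shows that the resulting quadratic form on the window is close in trace norm to a deterministic Toeplitz form. By stationarity, each position in the window gives a copy of the ridge problem with a slightly different number of lags. Lemma 3 finds one good position and uses monotonicity in the number of lags to reach the given $p$.

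### A.1 A Trace Formula

Call a possibly complex process *finite-range* if it has mean zero, has moments of all orders, and is a fixed function of $(\eta_{t-j})_{|j|\le q}$ for some $q$. Its spectral density is defined by $F[h]=\mathbb E[\bar\xi_0\xi_h^\top]$ and is a trigonometric polynomial.

**Lemma 1.** Let $\xi$ be finite-range. Let $G_0,\dots,G_m$ be matrix trigonometric polynomials and $I_0,\dots,I_m$ bounded intervals. Read indices modulo $m+1$. Then

$$
\frac1n\mathbb E\operatorname{tr}\prod_{r=0}^mZ_{I_r}^*Z_{I_{r+1}}T_{I_{r+1}}(G_{r+1})
\to\sum_\tau\operatorname{vol}_\tau\Big\langle\sum_{a_0,\dots,a_m}\prod_{r=0}^m(FG_{r+1})_{a_{\tau(r)}a_{r+1}}\Big\rangle,
$$

where $\operatorname{vol}_\tau$ is the measure of the set of $(j_0,u)\in\mathbb R^{m+2}$ for which the walk (4) has $t_r\in[0,1]$ and $j_r\in I_r$ for all $r$.

*Proof.* The normalized trace is a sum of terms

$$
n^{-m-2}\prod_{r=0}^m\bar\xi^{\,a_r}_{u_r}\,\xi^{a'_{r+1}}_{u'_r}\,G_{r+1}[l_{r+1}]_{a'_{r+1}a_{r+1}},
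\qquad u_r=t_r-j_r,\quad u_r'=t_r-j_{r+1}-l_{r+1}.
$$

Here superscripts denote coordinates, $1\le t_r\le n$, both $j_r$ and $j_r+l_r$ lie in $I_r$, and the $l_r$ are bounded. The dates and lags are determined by $(j_0,l,u,u')$, subject to

$$
\sum_r(u_r-u_r')=\sum_rl_r. \tag{10}
$$

Group the $2m+2$ indices $u_r,u_r'$ into clusters, linking two indices when their distance is at most $2q$. Different clusters are independent, so a cluster of size one makes the expectation zero. All the expectations are uniformly bounded.

There are $O(n^{m+1})$ configurations with at most $m$ clusters, and these are negligible. In the remaining configurations every cluster is a pair. If some pair has two unprimed or two primed indices, then (10) determines its position from the other positions up to $O(1)$ choices. These configurations are also negligible.

We are left with $u_r'=u_{\tau(r)}+h_r$ for a permutation $\tau$ and bounded $h_r$. Equation (10) becomes $\sum h_r+\sum l_r=0$, and the expectation of the random factors is $\prod_rF[h_r]_{a_{\tau(r)}a'_{r+1}}$.

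For fixed $(\tau,h,l)$, the free variables are $(j_0,u)$. They satisfy the constraints defining $\operatorname{vol}_\tau$, scaled by $n$ and shifted by $O(1)$. Each constraint involves a nonconstant linear function of $(j_0,u)$, so the number of configurations is $n^{m+2}(\operatorname{vol}_\tau+o(1))$.

Finally, summing a product of Fourier coefficients over $\sum h_r+\sum l_r=0$ gives the frequency average of the product of the functions. Summing over $a'$ gives the stated formula. ∎

### A.2 Proof of Proposition 1

From now on, let $0<\alpha<\min(1,\gamma/2)$ and $|\gamma'-\gamma|\le2\alpha$, and put

$$
J=(-\alpha,0],\qquad I=(0,\gamma'].
$$

Take $I_0=J$ and $I_1=\dots=I_m=I$ in Lemma 1. Then

$$
\alpha^{-1}\operatorname{vol}_\tau\le(\gamma+4)^{m+1},\qquad \alpha^{-1}\operatorname{vol}_\tau\to v_\tau\ \text{ as }\alpha\to0,\text{ uniformly in }\gamma'. \tag{11}
$$

The bound holds because each $u_r$ lies in $[-\gamma',1+\alpha]$. For the limit there are two cases. If $j_r\equiv j_0$ for some $1\le r\le m$, both volumes are zero. Otherwise every constraint on $t_0,\dots,t_m,j_1,\dots,j_m$ involves a nonconstant function of $u$, and dominated convergence applies as $j_0\uparrow0$ and $\gamma'\to\gamma$. The same argument shows that $v_\tau$ is continuous in $\gamma$.

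*Part 1.* Let $\xi$ be circular complex Gaussian white noise with constant spectral density $F$, and let $K=Z_IT_I(G)Z_I^*$. The map

$$
g\mapsto|J|^{-1}\sum_{j\in J}\mathbb E[Z_j^*g(K)Z_j] \tag{12}
$$

defines a positive semidefinite matrix measure on $[0,\infty)$ with mass $F$. Apply Lemma 1 with $G_1=\dots=G_m=G$ and an arbitrary constant $G_0$. The weight of $\tau$ is then $\operatorname{tr}(N_\tau G_0)$. Hence the $m$-th moment of (12) converges to $\sum_\tau\alpha^{-1}\operatorname{vol}_\tau N_\tau$ as $n\to\infty$, and then to $\nu^{(m)}(F,G)$ as $\alpha\to0$.

By (11), these limiting moments have trace at most

$$
(m+1)!\,c_0^{m+1}, \tag{13}
$$

where $c_0$ depends only on $d$, $\gamma$ and bounds on $\|F\|$ and $\|G\|$. A positive measure obeying (13) satisfies $\int e^{x/(2c_0)}\le4c_0$. The entries of the matrix measure therefore have exponential tails and are determined by their moments. The method of moments gives existence, uniqueness and weak continuity. It also shows that $\nu_{F,G}$ is the iterated weak limit of (12).

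*Part 2.* For the stated $G$, put $P=T_I(\lambda\mathbb I_d+sf)$. Then

$$
(\mathbb I+K)^{-1}=\mathbb I-X_I(X_I^*X_I+P)^{-1}X_I^*.
$$

On $\mathcal U$, the Hermitian part of $P$ is at least $\operatorname{Re}\lambda/2$. Write $X_I^*X_I+P=A^{1/2}(\mathbb I+\mathrm iA')A^{1/2}$, where $A$ is its Hermitian part and $A'$ is Hermitian. This gives

$$
\|X_I(X_I^*X_I+P)^{-1}X_I^*\|\le1,\qquad \|(X_I^*X_I+P)^{-1}\|\le2/\operatorname{Re}\lambda . \tag{14}
$$

So (12), evaluated at $g(x)=(1+x)^{-1}$, extends analytically to $\mathcal U$ with norm at most $2M$. It converges at real points. Vitali's theorem, applied for $n\to\infty$ and then for $\alpha\to0$, proves the claim for $\Phi$.

Let $h(\lambda,s)$ be the $(0,0)$ entry of $\Phi_{\lambda,s}(\operatorname{diag}(1,f))$, which is analytic by the same argument. Coordinate $0$ is now independent of $K$, so the approximation (12) to $h$ equals $n^{-1}\mathbb E\operatorname{tr}(\mathbb I+K)^{-1}$. By (14), $|1-h|\le2\gamma M/\operatorname{Re}\lambda$.

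Multiplying $G$ by $r>0$ dilates $\nu_{F,G}$ by $r$. Therefore

$$
H_{\lambda,s}=\int_0^1\{1-h(\lambda/r,s/r)\}\,\frac{dr}r ,
$$

which gives the extension and the bound for $H$. Joint continuity holds at real points by part 1. It extends to $\mathcal U$, and to derivatives, by Vitali's theorem. ∎

### A.3 The Quadratic Form on a Short Window

Let $\xi$ satisfy Assumption 1. Let $\Lambda(\omega)$ be a bounded Hermitian $d\times d$ function with real Fourier coefficients and $\Lambda\succeq c\,\mathbb I_d$, where $c>0$. At each frequency put

$$
G=\operatorname{diag}(0,\Lambda^{-1}),\qquad \Lambda^\circ=\operatorname{diag}(0,\Lambda),\qquad
\Phi=\int\frac{\nu_{F,G}(dx)}{1+x},\qquad \Psi=\Phi+\Lambda^\circ .
$$

The function $\Psi$ is bounded. Its Fourier coefficients are real, because the moments (5) are polynomials in $(F,G)$ with real coefficients.

Define a positive semidefinite matrix $A$ on the window $J$ by

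$$
a^\top Aa=\min_{\delta}\ |Z_Ja+X_I\delta|^2+(a,\delta)^\top T(\Lambda^\circ)(a,\delta). \tag{15}
$$

Here $(a,\delta)$ is the sequence equal to $a$ on $J$, equal to $\delta$ on the $w$-coordinates of $I$, and zero elsewhere.

**Lemma 2.** There is a function $e(\alpha)$, tending to zero as $\alpha\to0$, such that for all $|\gamma'-\gamma|\le2\alpha$,

$$
\limsup_n\,|J|^{-1}\mathbb E\|A-T_J(\Psi)\|_1\le e(\alpha).
$$

*Proof.* *Step 1: monomials.* In Steps 1 and 2, let $\xi$ be any finite-range process with $\operatorname{tr}F\le3M$. Let $G$ be any trigonometric polynomial with $0\preceq G\preceq c^{-1}\mathbb I$, and put $K=Z_IT_I(G)Z_I^*$. All bounds in these two steps, taken after $n\to\infty$, are uniform over such $(\xi,G)$.

Fix $m$. Let $A_m=Z_J^*K^mZ_J$, and write $\nu^{(m)}$ for the trigonometric polynomial $\nu^{(m)}(F(\omega),G(\omega))$. We claim that each of

$$
|J|^{-1}\operatorname{tr}T_J(\nu^{(m)})^2,\qquad
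|J|^{-1}\mathbb E\operatorname{tr}A_mT_J(\nu^{(m)}),\qquad
|J|^{-1}\mathbb E\operatorname{tr}A_m^2
$$

has a limit equal to $\langle\operatorname{tr}(\nu^{(m)})^2\rangle+o(1)$ as $\alpha\to0$. For the first this is Parseval's identity. For the second it follows from Lemma 1 and (11).

For the third, apply Lemma 1 to a walk with $2m+2$ steps, where $I_0=I_{m+1}=J$ and $G_0=G_{m+1}=\mathbb I$. There are two kinds of permutations.

- If $\tau$ does not preserve $\{0,\dots,m\}$, then $j_{m+1}-j_0$ is a nonzero linear form in $u$ with coefficients in $\{0,\pm1\}$. It must lie in $(-\alpha,\alpha)$, and $j_0$ must lie in $J$. Hence $\operatorname{vol}_\tau=O(\alpha^2)$.
- If $\tau$ preserves $\{0,\dots,m\}$, it splits into permutations $\tau_1$ and $\tau_2$ of the two halves, and $j_{m+1}=j_0$. As in (11), $\alpha^{-1}\operatorname{vol}_\tau\to v_{\tau_1}v_{\tau_2}$. The weight of $\tau$ is $\operatorname{tr}(N_{\tau_1}N_{\tau_2})$.

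Summing over $\tau$ proves the claim. Expanding the square, we obtain

$$
\lim_n|J|^{-1}\mathbb E\|A_m-T_J(\nu^{(m)})\|_2^2\to0\qquad\text{as }\alpha\to0. \tag{16}
$$

*Step 2: the resolvent.* Let $c_0$ be as in (13), and fix $\varepsilon>0$. There is a polynomial $P$ with

$$
|(1+x)^{-1}-P(x)|\le\varepsilon e^{x/(2c_0)}\quad\text{for all }x\ge0 .
$$

Indeed, a finite signed measure that annihilates every $x^me^{-x/(2c_0)}$ has zero Laplace transform. These functions therefore span a dense subspace of $C_0[0,\infty)$.

Put $g=(1+x)^{-1}-P$. Then $\|Z_J^*g(K)Z_J\|_1\le\operatorname{tr}Z_J^*|g|(K)Z_J$. By Lemma 1, the moments of the trace of the measure (12) converge to limits obeying (13). Since $|g|$ is continuous and grows polynomially,

$$
\limsup_n|J|^{-1}\mathbb E\|Z_J^*g(K)Z_J\|_1\le4c_0\varepsilon .
$$

Likewise, $\|\int g\,d\nu_{F,G}\|_1\le4c_0\varepsilon$ at every frequency. For any Hermitian function $E$, splitting it into positive and negative parts gives

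$$
\|T_J(E)\|_1\le|J|\,\langle\|E\|_1\rangle. \tag{17}
$$

Apply (16) and the Cauchy–Schwarz inequality to each monomial of $P$. Since $\varepsilon$ is arbitrary,

$$
\limsup_n|J|^{-1}\mathbb E\|Z_J^*(\mathbb I+K)^{-1}Z_J-T_J(\Phi)\|_1\le e(\alpha), \tag{18}
$$

where $e(\alpha)\to0$ and the function $e$ depends only on $(d,\gamma,M,c)$.

*Step 3: boundary terms of the penalty.* Return to the given $\xi$ and $\Lambda$. For any bounded function $E$, dominated convergence gives

$$
\|T_{I,I^c}(E)\|_2^2=\sum_h\min(|h|,|I|)\,\|E[h]\|_2^2=o(n), \tag{19}
$$

where $T_{I,I^c}$ denotes the off-diagonal block. Let $U$ be the block of $T(\Lambda^\circ)$ that links $J$ to the $w$-coordinates of $I$. Solving (15),

$$
A=Z_J^\top Z_J+T_J(\Lambda^\circ)-(Z_J^\top X_I+U)\{X_I^\top X_I+T_I(\Lambda)\}^{-1}(X_I^\top Z_J+U^\top).
$$

Setting $U=0$ changes $A$ in trace norm by at most $2c^{-1/2}\|Z_J\|_2\|U\|_2+c^{-1}\|U\|_2^2$. By (19), this has expectation $o(n)$. By the Woodbury identity, the resulting matrix is

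$$
Z_J^\top WZ_J+T_J(\Lambda^\circ),\qquad W=(\mathbb I+K)^{-1},\qquad K=X_IT_I(\Lambda)^{-1}X_I^\top .
$$

Also, $T_I(\Lambda)T_I(\Lambda^{-1})-\mathbb I=-T_{I,I^c}(\Lambda)T_{I^c,I}(\Lambda^{-1})$. Hence (19) gives

$$
\|T_I(\Lambda)^{-1}-T_I(\Lambda^{-1})\|_2^2=o(n). \tag{20}
$$

*Step 4: approximating the process.* We construct real finite-range processes $\xi^{(q)}$ such that $\xi^{(q)}_0\to\xi_0$ in $L^2$ and whose spectral densities satisfy $\operatorname{tr}F_q\le3M$. By the Cauchy–Schwarz inequality in the spectral representation, such $L^2$ convergence implies $L^1$ convergence of the spectral densities.

First condition $\xi_t$ on $(\eta_{t-j})_{|j|\le q}$, truncate and center. This gives bounded finite-range approximations in $L^2$. Let $F'$ be the spectral density of one of them. The function $\zeta=\min\{1,(2M/\operatorname{tr}F')^{1/2}\}$ is continuous and even, and

$$
\langle(1-\zeta)^2\operatorname{tr}F'\rangle\le\langle\mathbf 1\{\operatorname{tr}F'>2M\}\operatorname{tr}F'\rangle\le2\langle|\operatorname{tr}F'-\operatorname{tr}F|\rangle\to0 .
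$$

Filtering by a real even trigonometric polynomial uniformly close to $\zeta$ gives $\xi^{(q)}$.

Let $g_q$ be the Fejér means of $\Lambda^{-1}$. They satisfy $0\preceq g_q\preceq c^{-1}\mathbb I$ and converge to $\Lambda^{-1}$ in $L^2$. Write $Z_q,X_q$ for the versions of $Z_J,X_I$ built from $\xi^{(q)}$. Put $K_q=X_qT_I(g_q)X_q^\top$ and $W_q=(\mathbb I+K_q)^{-1}$. Hölder's inequality and the resolvent identity give

$$
\begin{aligned}
\|K-K_q\|_1&\le c^{-1}\|X_I-X_q\|_2(\|X_I\|_2+\|X_q\|_2)+\|X_q\|_4^2\,\|T_I(\Lambda)^{-1}-T_I(g_q)\|_2,\\
\|W-W_q\|_2^2&\le\|W-W_q\|_1\le\|K-K_q\|_1,\\
\|Z_J^\top WZ_J-Z_q^\top W_qZ_q\|_1&\le\|Z_J-Z_q\|_2(\|Z_J\|_2+\|Z_q\|_2)+\|Z_q\|_4^2\,\|W-W_q\|_2 .
\end{aligned}
$$

By Lemma 1 and the bound $\operatorname{tr}F_q\le3M$, the limits of $n^{-1}\mathbb E\|X_q\|_4^4$ and $n^{-1}\mathbb E\|Z_q\|_4^4$ are bounded uniformly in $q$. Moreover, $\mathbb E\|Z_J-Z_q\|_2^2=|J|\,\mathbb E|\xi_0-\xi_0^{(q)}|^2$, with an analogous bound for $X_I$, and $\|T_I(\Lambda^{-1}-g_q)\|_2^2\le|I|\langle\|\Lambda^{-1}-g_q\|_2^2\rangle$. Together with (20), this yields

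$$
\lim_q\limsup_n\,n^{-1}\mathbb E\|Z_J^\top WZ_J-Z_q^\top W_qZ_q\|_1=0 .
$$

Let $\Phi_q$ be the version of $\Phi$ built from $(F_q,\operatorname{diag}(0,g_q))$. By Proposition 1 and bounded convergence in measure, $\Phi_q\to\Phi$ in $L^1$.

Now apply (18) to $\xi^{(q)}$, and let $q\to\infty$ with $\alpha$ fixed. The bound $e(\alpha)$ does not depend on $q$, so (17) and Step 3 complete the proof. ∎

### A.4 The Value of the Ridge Problem

With $\Lambda$ and $\Psi$ as in Appendix A.3, define

$$
V_n(p)=\min_{\delta\in\mathbb R^{dp}}\ \frac1n\sum_{t=1}^n(\epsilon_t-x_t^\top\delta)^2+\delta^\top T_{\{1,\dots,p\}}(\Lambda)\delta,
\qquad \bar V=\min_\theta\,\langle a_\theta^*\Psi a_\theta\rangle .
$$

Both problems are strongly convex. Denote their minimizers by $\widehat\delta(p)$ and $\bar\theta$.

**Lemma 3.** Suppose that Assumption 1 holds and $p/n\to\gamma$. Then $\mathbb E|V_n(p)-\bar V|\to0$, and $\mathbb E|\widehat\delta_l(p)-\bar\theta_l|^2\to0$ for each fixed lag $l$.

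*Proof.* Let $\bar a=(\bar a_l)_{l\ge0}$ be the coefficient sequence of $a_{\bar\theta}$. Truncate it at lag $Q$, and let $\vartheta_Q\to0$ be the norm of the discarded tail. For $j\in J$ with $j\le-Q$, let $a^{j}$ be the truncated sequence, shifted to start at lag $j$.

Let $E_j$ be the space of vectors supported on the $w$-coordinates at lags $j+1,\dots,0$, and put

$$
V^j=\min_{\delta\in E_j}(a^j+\delta)^\top A(a^j+\delta).
$$

By (15), $V^j$ is the value of the penalized regression of $\epsilon_{t-j}$ on $w_{t-j-1},\dots,w_{t-\lfloor\gamma'n\rfloor}$. By stationarity, its value and coefficients have the joint law of $(V_n(p_j),\widehat\delta(p_j))$, where $p_j=\lfloor\gamma'n\rfloor+|j|$.

Write $T=T_J(\Psi)$ and $\Delta=A-T$. Let $|\Delta|=(\Delta^2)^{1/2}$, and let $c_1$ be a bound on $\|\Psi\|$. The first-order condition for $\bar\theta$ gives

$$
|a^{j\top}Ta^j-\bar V|\le c_1\vartheta_Q^2,\qquad |\delta^\top Ta^j|\le c_1\vartheta_Q|\delta|\quad\text{for }\delta\in E_j .
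$$

Since $-c_1\mathbb I\preceq\Delta\preceq A$, the negative part of $\Delta$ is at most $c_1\mathbb I$. Hence

$$
|\Delta|\preceq A+2c_1\mathbb I .
$$

Also, (15) shows that $\delta^\top A\delta\ge c|\delta|^2$ on $E_j$. Put $d_j=a^{j\top}|\Delta|a^j$. Combining these bounds with $|\delta^\top\Delta a^j|^2\le d_j\,\delta^\top|\Delta|\delta$ gives

$$
|\delta^\top Aa^j|^2\le c_2(\vartheta_Q^2+d_j)\,\delta^\top A\delta\quad\text{for }\delta\in E_j .
$$

The minimizer $\delta^j$ satisfies $\delta^{j\top}A\delta^j=-\delta^{j\top}Aa^j=a^{j\top}Aa^j-V^j$. Since also $|a^{j\top}\Delta a^j|\le d_j$, we obtain

$$
|V^j-\bar V|+|\delta^j|^2\le c_3(\vartheta_Q^2+d_j). \tag{21}
$$

The constants $c_2$ and $c_3$ depend only on $c$ and $c_1$.

By Young's convolution inequality, $\|\sum_ja^ja^{j\top}\|\le S_Q:=(\sum_{l\le Q}|\bar a_l|)^2$. Therefore $\sum_jd_j\le S_Q\|\Delta\|_1$. By Lemma 2, there is a deterministic $j=j_n$ with $\limsup_n\mathbb Ed_j\le S_Qe(\alpha)$. For $p'=p_{j_n}$, (21) gives

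$$
\limsup_n\mathbb E\Big[|V_n(p')-\bar V|+\sum_{l\le Q}|\widehat\delta_l(p')-\bar\theta_l|^2\Big]\le c_3\{\vartheta_Q^2+S_Qe(\alpha)\}. \tag{22}
$$

Use (22) with $\gamma'=\gamma-2\alpha$ and with $\gamma'=\gamma+\alpha$. This gives lag lengths $p_-$ and $p_+$ with $p_-\le p\le p_+$ for large $n$. Adding lags cannot increase the minimum, and the objective is strongly convex. So, for every sample,

$$
V_n(p_+)\le V_n(p)\le V_n(p_-),\qquad c\,|\widehat\delta(p)-\widehat\delta(p_+)|^2\le V_n(p)-V_n(p_+),
$$

where $\widehat\delta(p)$ is padded with zeros. Let $n\to\infty$, then $\alpha\to0$, and then $Q\to\infty$. ∎

### A.5 Proof of Theorem 1

Let $X$ have rows $n^{-1/2}x_t^\top$. Put $S=X^\top X$, $\mathcal R=(S+\lambda\mathbb I)^{-1}$ and $g=\mathbb E[x_t\epsilon_t]$. Let $\widehat\delta=\mathcal R\,n^{-1}\sum_tx_t\epsilon_t$. Then $\widehat\beta_\lambda-\beta_n=\widehat\delta-\lambda\mathcal Rb/\sqrt n$, so

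$$
L_n(\lambda)=\big\{\mathbb E\epsilon_0^2-2g^\top\widehat\delta+\widehat\delta^\top\Sigma\widehat\delta\big\}
+\frac{2\lambda}{\sqrt n}(g-\Sigma\widehat\delta)^\top\mathcal Rb+\frac{\lambda^2}nb^\top\mathcal R\Sigma\mathcal Rb . \tag{23}
$$

Put $Y_n=n^{-1}\sum_t\epsilon_t^2$. Comparing the ridge objective with its value at zero gives $\lambda|\widehat\delta|^2\le Y_n$. We first fix $\lambda$.

*Step 1: the term in braces.* The entries of $g$ are Fourier coefficients of a block of $F$, so they form a fixed square-summable sequence. Lemma 3 with $\Lambda=\lambda\mathbb I_d$ gives $\widehat\delta_l\to\theta_{\lambda,l}$ in $L^2$ for each $l$. With the bound on $|\widehat\delta|$, this gives $g^\top\widehat\delta\to\sum_lg_l^\top\theta_{\lambda,l}$ in $L^1$.

Next take $\Lambda=\lambda\mathbb I_d+sf$, and write $V_n(s)$ and $\bar V(s)$ for the two values in Lemma 3. The envelope theorem gives $V_n'(0)=\widehat\delta^\top\Sigma\widehat\delta$. By Proposition 1 and Cauchy's estimates, $\Psi$ is differentiable in $s$ uniformly in $\omega$. The envelope theorem therefore also gives

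$$
\bar V'(0)=\langle a_\lambda^*\dot\Phi_\lambda a_\lambda\rangle+\langle\theta_\lambda(\omega)^*f\theta_\lambda(\omega)\rangle .
$$

By the argument for (14), $V_n(s)$ extends analytically to $2M|s|<\lambda$ and is bounded there by $2Y_n$. So, for small real $s$, the derivative $V_n'(0)$ differs from $\{V_n(s)-V_n(0)\}/s$ by at most a constant times $|s|Y_n$. Apply Lemma 3 to this difference quotient and then let $s\to0$. It follows that $V_n'(0)\to\bar V'(0)$ in $L^1$.

The term in braces in (23) thus converges in $L^1$ to $\langle a_\lambda^*(F+\dot\Phi_\lambda)a_\lambda\rangle$.

*Step 2: the terms involving $b$.* Condition on $(\xi_t)$, and use $\|\lambda\mathcal R\|\le1$ and $\|\Sigma\|\le M$. The second term of (23) has mean zero and variance $O((1+Y_n)/n)$. The third has variance $O(1/n)$ and mean $C^2\lambda^2n^{-1}\operatorname{tr}(\Sigma\mathcal R^2)$.

To find the limit of this mean, let $K=X(\lambda\mathbb I+s\Sigma)^{-1}X^\top$ and

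$$
H_n(\lambda,s)=\frac1n\log\det(\mathbb I+K)=\int_0^1\frac1n\operatorname{tr}\big[S(rS+\lambda\mathbb I+s\Sigma)^{-1}\big]\,dr . \tag{24}
$$

We have $nH_n=\log\det(S+\lambda\mathbb I+s\Sigma)-\log\det(\lambda\mathbb I+s\Sigma)$. Differentiating twice,

$$
\frac{\lambda^2}n\operatorname{tr}(\Sigma\mathcal R^2)=\frac pn\langle\operatorname{tr}f\rangle-\lambda^2\partial_\lambda\partial_sH_n(\lambda,0). \tag{25}
$$

Let $\zeta_t$ be i.i.d. standard normal and independent of $w$, and put $\zeta=(\zeta_1,\dots,\zeta_n)^\top$. For real $(\lambda,s)\in\mathcal U$ and $r\in(0,1]$, apply Lemma 3 to $(\zeta_t,w_t)$ with $\Lambda=(\lambda\mathbb I_d+sf)/r$.

The sample value is $\zeta^\top(\mathbb I+rK)^{-1}\zeta/n$. Given $w$, it has mean $n^{-1}\operatorname{tr}(\mathbb I+rK)^{-1}$ and variance at most $2/n$. The spectral density is $\operatorname{diag}(1,f)$, so the moments (5) are block diagonal and $\bar\theta=0$. With $h$ as in Appendix A.2, we conclude that

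$$
n^{-1}\operatorname{tr}(\mathbb I+rK)^{-1}\to\langle h(\lambda/r,s/r)\rangle\quad\text{in }L^1 .
$$

The integrand in (24) equals $\{1-n^{-1}\operatorname{tr}(\mathbb I+rK)^{-1}\}/r$. On all of $\mathcal U$ it is analytic and bounded by $2\operatorname{tr}(S)/(n\operatorname{Re}\lambda)$, and $\mathbb E\operatorname{tr}(S)/n$ is bounded. By dominated convergence, $H_n\to\langle H_{\lambda,s}(F)\rangle$ in $L^1$ at real points.

The difference-quotient argument of Step 1 then gives $L^1$ convergence of the mixed derivative. The bound in Proposition 1 allows differentiation under the frequency average. Hence (25) converges in $L^1$ to $\langle D_\lambda\rangle$, and $L_n(\lambda)\to R(\lambda)$ in $L^1$.

*Step 3: uniformity and coefficients.* We have $\partial_\lambda\widehat\beta_\lambda=-\mathcal R(\widehat\beta_\lambda-\beta_0)$ and $|\widehat\beta_\lambda-\beta_n|\le(Y_n/\lambda)^{1/2}+|b|/\sqrt n$. On a compact interval in $(0,\infty)$, the function $L_n$ is therefore Lipschitz with constant $O(1+Y_n+|b|^2/n)$. This constant has bounded expectation, so $R$ is Lipschitz too. Applying the pointwise result on a fine grid gives the uniform statement.

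Each coordinate of $\lambda\mathcal Rb/\sqrt n$ has mean zero and variance at most $C^2/n$. The claim about coefficients now follows from Lemma 3. ∎

### A.6 Proof of Corollary 1

Where $f=0$, we have $FG=0$, so $\Phi_{\lambda,s}=F$ and $H_{\lambda,s}=0$. This agrees with the stated conventions.

Where $f>0$, let $F_\parallel=F_{\cdot1}F_{1\cdot}/f$. Since $G=\operatorname{diag}(0,1/\{f(z+s)\})$, only $a_1=\dots=a_m=1$ contributes to (5). Thus

$$
N_\tau=(z+s)^{-m}F\ \text{ if }\tau(m)=0,\qquad N_\tau=(z+s)^{-m}F_\parallel\ \text{ otherwise}.
$$

By the uniqueness in Proposition 1,

$$
\Phi_{\lambda,s}=\psi_\gamma(z+s)F_\parallel+\rho_\gamma(z+s)(F-F_\parallel),\qquad
H_{\lambda,s}=\int\log\Big(1+\frac x{z+s}\Big)\mu_\gamma(dx).
$$

At $s=0$ we have $\partial_sH=\{\rho_\gamma(z)-1\}/z$, so $D_\lambda=f\{\gamma-1+\rho_\gamma(z)-z\rho_\gamma'(z)\}$. Also $a_\theta^*F_\parallel a_\theta=f|B-\theta(\omega)|^2$ and $a_\theta^*(F-F_\parallel)a_\theta=f_\perp$. Substituting in (6) and (7) proves (8).

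If $\epsilon_t=w_t$, then $f_\perp=0$, and $B=1$ wherever $f>0$. Since $|\theta|^2=\langle|1-\theta(\omega)|^2\rangle-1$, the sequence $\theta_\lambda$ minimizes $\langle f_\lambda|1-\theta(\omega)|^2\rangle$.

The function $f_\lambda$ is bounded above and away from zero. The Kolmogorov–Szegő theorem (Grenander and Szegő, 1958) states that the minimizer then satisfies

$$
f_\lambda|1-\theta_\lambda(\omega)|^2=\exp\langle\log f_\lambda\rangle\quad\text{almost everywhere}.
$$

Inserting this in (8) with $C=0$ gives (3). ∎

### A.7 Proof of Theorem 2

We first show that $R$ is continuous. Let $F_q\to F$ in $L^1$ with uniformly bounded traces, and let $\gamma_q\to\gamma$ and $\lambda_q\to\lambda>0$. By Proposition 1, the corresponding functions $\Phi$, $\dot\Phi$ and $D$ are uniformly bounded and converge in measure.

By dominated convergence, the gradient of the $q$-th objective (6), evaluated at $\theta_\lambda$, tends to zero in $\ell^2$. Strong convexity then implies that the minimizers converge to $\theta_\lambda$ in $\ell^2$. Hence each term of (7) converges.

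Since $\mathcal L$ is compact, it follows that

$$
\sup_{\lambda\in\mathcal L}|R(\lambda;\widehat F,p/n,C)-R(\lambda;F,\gamma,C)|\overset p\to0 .
$$

The difference $L_n(\widehat\lambda)-\min_{\mathcal L}L_n$ is at most twice this supremum plus $2\sup_{\mathcal L}|L_n-R|$. The result follows from Theorem 1. ∎

### A.8 Proof of Theorem 3

Here $f=\sigma_w^2$ is constant, and $B[j]=\mathbb E[w_{t-j}\epsilon_t]/\sigma_w^2$ vanishes for $j\ge1$. So $\theta_\lambda=0$, $\langle f|B|^2\rangle=\phi\sigma_\epsilon^2$ and $\langle f_\perp\rangle=(1-\phi)\sigma_\epsilon^2$. Equation (8) becomes (9), and

$$
\frac{dR}{dz}=(\sigma_\epsilon^2-C^2\lambda)\rho_\gamma''(z)+\phi\sigma_\epsilon^2\{\psi_\gamma''(z)-\rho_\gamma''(z)\}.
$$

We have $\rho_\gamma''(z)=-2\int x(z+x)^{-3}\,d\mu_\gamma<0$, because $\mu_\gamma$ has mean $\gamma>0$ (Appendix B.1). This proves part 1.

If $\phi>0$, then $\sigma_\epsilon^2/C^2$ can be a minimizer only if $\psi_\gamma''-\rho_\gamma''$ vanishes at $z=\sigma_\epsilon^2/(C^2\sigma_w^2)$. This function is analytic on $(0,\infty)$. By the moments in Appendix B.1, it equals $6\kappa z^{-4}+O(z^{-5})$ as $z\to\infty$, so it is not identically zero. Its zeros are therefore isolated, which proves part 2. ∎

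## Appendix B. Additional Results

### B.1 Proof of Proposition 2

Write a permutation as the list $(\tau(0),\dots,\tau(m))$. If it preserves $\{0,\dots,r-1\}$ for some $1\le r\le m$, then $j_r\equiv0$ and $v_\tau=0$. The changes of variables below all have unit Jacobian.

For $m=1$, only $(1,0)$ contributes, and its volume is $\gamma$.

For $m=2$, the permutations $(1,2,0)$ and $(2,1,0)$ have volumes $\gamma^2$ and $\gamma$. The only other contribution comes from $(2,0,1)$. Its free variables are $(t_1,j_1,j_2)$, with $t_0=t_1-j_2$ and $t_2=t_1-j_1$. Its volume is therefore $\kappa$.

For $m=3$ and $\tau(3)=0$, there are six permutations:

- $(1,2,3,0)$ has volume $\gamma^3$.
- $(1,3,2,0)$, $(2,1,3,0)$ and $(3,2,1,0)$ each have volume $\gamma^2$.
- $(3,1,2,0)$ has volume $\gamma$.
- $(2,3,1,0)$ has free variables $(t_0,j_1,j_2,j_3)$, with $t_1=t_0+j_2-j_3$, $t_2=t_0+j_2-j_1$ and $t_3=t_0$. Its volume is $\chi$.

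Hence the first two moments of $\nu_\gamma$ are $\gamma$ and $\gamma+\gamma^2+\kappa$. The first three moments of $\mu_\gamma$ are $\gamma$, $\gamma+\gamma^2$ and $\gamma+3\gamma^2+\gamma^3+\chi$. The proposition follows by integrating the expansion

$$
x(\lambda+x)^{-2}=x\lambda^{-2}-2x^2\lambda^{-3}+3x^3\lambda^{-4}+O(x^4\lambda^{-5}),
$$

which is uniform in $x\ge0$. ∎

### B.2 Proof of Proposition 3

Let $\mathbf X$ have rows $x_t^\top$, and let $\mathbf y=(y_1,\dots,y_n)^\top$. Put $K=\mathbf X\mathbf X^\top/n$ and $W=(\mathbb I+K/\lambda)^{-1}$. The standard deletion formula and the inequality $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$ give

$$
\mathrm{CV}_n(\lambda)=\frac1n\sum_t\frac{(W\mathbf y)_t^2}{W_{tt}^2},\qquad 0<W_{tt}\le1-\frac{K_{tt}}\lambda+\frac{(K^2)_{tt}}{\lambda^2}.
$$

Chi-squared tail bounds give $\max_t|K_{tt}-\gamma|\overset p\to0$.

Next, $(K^2)_{tt}=|\mathbf Xx_t|^2/n^2$. We have $\mathbb E(x_t^\top x_{t'})^2=p$ for $t'\ne t$ and $\mathbb E|x_t|^4=p^2+2p$. So the mean of $(K^2)_{tt}$ does not depend on $t$ and tends to $\gamma+\gamma^2$.

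To bound its variance, consider the two trigonometric polynomials with coefficients $(w_{1-p},\dots,w_n)$ and $x_t$. Let $U$ be the larger of their sup norms. Discretization and a Gaussian union bound give $\mathbb EU^6=O((n\log n)^3)$.

Each of $\|\mathbf X\|$, $|x_t|$ and the norm of convolution by $x_t$ is at most $U$. The gradient of $|\mathbf Xx_t|^2$ with respect to $w$ therefore has norm at most $4U^3$. The Gaussian Poincaré inequality gives $\operatorname{Var}[(K^2)_{tt}]=O(\log^3n/n)$, uniformly in $t$.

Since $(K^2)_{tt}$ is a Gaussian polynomial of degree four, hypercontractivity bounds its fourth central moment by $O(\log^6n/n^2)$. A union bound gives $\max_t|(K^2)_{tt}-\gamma-\gamma^2|\overset p\to0$.

Finally, $|W\mathbf y|^2/n=V_n(p)-\lambda|\widehat\delta|^2$ with $\Lambda=\lambda$. By Lemma 3 and Appendix A.6, $V_n(p)\to\psi_\gamma(\lambda)$ in $L^1$. By Theorem 1, $|\widehat\delta|^2=L_n(\lambda)-1\to\psi_\gamma'(\lambda)$ in $L^1$. So $\mathrm{CV}_n(\lambda)\ge\underline R(\lambda)-o_p(1)$, where

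$$
\underline R(\lambda)=\frac{\psi_\gamma(\lambda)-\lambda\psi_\gamma'(\lambda)}{\{1-\gamma/\lambda+(\gamma+\gamma^2)/\lambda^2\}^2}.
$$

By Appendix B.1, the numerator is

$$
\int(1+x/\lambda)^{-2}\,d\nu_\gamma=1-2\gamma\lambda^{-1}+3(\gamma+\gamma^2+\kappa)\lambda^{-2}+O(\lambda^{-3}).
$$

The reciprocal of the denominator is $1+2\gamma\lambda^{-1}+(\gamma^2-2\gamma)\lambda^{-2}+O(\lambda^{-3})$. Their product is $1+(\gamma+3\kappa)\lambda^{-2}+O(\lambda^{-3})$.

The last claim follows because $L_n(\lambda)\overset p\to1+\psi_\gamma'(\lambda)=1+\gamma\lambda^{-2}+O(\lambda^{-3})$. ∎
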